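\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\bw}{\mathbf w}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bu}{\mathbf u}
\newcommand{\bx}{\mathbf x}
\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}
\newcommand{\bt}{\mathbf t}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ru}{R_{\max}^{(u)}}

\title{\textbf{Robustness of the Uniform Design for $2^k$ Experiments with Binary Response}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a $2^k$ experiment with binary response under a generalized linear model containing any $d$ factorial effects. The information weights at the $N=2^k$ points are known only to lie in an interval whose endpoints have ratio $\theta>1$. For the $2^2$ main-effects model, Yang, Mandal and Majumdar (2010) showed that the uniform design alone minimizes the maximum relative loss of $D$-efficiency, and they computed this loss. We prove the uniqueness for every $k$ and every model. We show that the loss is at most $(1-d/N)(1-1/\theta)$, with equality exactly when the model matrix contains a Hadamard matrix of order $d$. We find the exact loss for every model when $\theta$ is large, and for every $\theta$ when $d=N-1$. When each point has its own interval, a concave program yields a design with the same guarantee.
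\end{abstract}

\section{Introduction}

We consider factorial experiments with $k$ two-level factors and a binary response that follows a generalized linear model (GLM). The information matrix of a design depends on the unknown parameters through one weight $w_i$ at each of the $N=2^k$ experimental conditions. An experimenter who knows only a range $a\le w_i\le b$ will want to know which allocation is safest, and how much efficiency it can lose. The answers depend on the range only through $\theta=b/a$.

For the $2^2$ main-effects model, Yang, Mandal and Majumdar (2010) located the least favourable weights, showed that the uniform design is the unique most robust design, and found its maximum loss as a function of $\theta$; see also Yang, Mandal and Majumdar (2012). They left the case of more factors open. For general $k$, Mandal, Yang and Majumdar (2010) showed that the uniform design maximizes a lower bound on the $D$-criterion and that its loss is at most $1-1/\theta$. Tong, Volkmer and Yang (2014) solved the locally $D$-optimal problem for models with $N-1$ parameters. Yang, Mandal and Majumdar (2016) developed the local theory for general $2^k$ experiments and examined the robustness of the uniform design by simulation. To our knowledge, $1-1/\theta$ has remained the best general bound, and neither uniqueness nor the exact loss has been obtained for $k>2$.

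We prove the following for a model with $d$ parameters and any $\theta>1$. The uniform design is the unique most robust design (Theorem~\ref{t:unique}). Uniqueness is the substance of this statement: when $\theta=1$, every orthogonal fraction is as good as the full factorial, but any uncertainty in the weights breaks all of these ties. The maximum loss of the uniform design is at most
\[
(1-d/N)(1-1/\theta),
\]
and we characterize the models that attain this bound (Theorem~\ref{t:bound}). The loss is found exactly for every model when $\theta$ is large (Theorem~\ref{t:large}) and for every $\theta$ when $d=N-1$ (Theorem~\ref{t:corank}). The case $N=4$ of the last result is the known $2^2$ formula. Finally, the same bound can be guaranteed for any model matrix and any unequal ranges of the weights (Theorem~\ref{t:box}).

As an illustration, take three factors, the logit link and $0.05\le w_i\le 0.25$. The earlier bound allows the uniform design to lose 80\% of the efficiency. Its maximum loss is in fact exactly 40\% under the main-effects model, and about 1.7\% when the two-factor interactions are included. Under the main-effects model a regular half fraction can lose the full 80\%.

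Section 2 contains the setup. Section 3 treats the least favourable weights and the most robust design, Section 4 the loss of the uniform design, and Section 5 unequal ranges. Section 6 closes with some remarks. The proofs are in the appendix.

\section{$D$-optimal $2^k$ Designs: Preliminary Setup}

Let $k\ge2$. At condition $i$ the linear predictor is $\eta_i=\bx_i'\beta$, where $\bx_i\in\{-1,1\}^d$ lists the intercept and an arbitrary set of main effects and interactions. The $N\times d$ model matrix $X$ has rows $\bx_i'$ and satisfies
\[
X'X=NI,\qquad \bx_i'\bx_i=d .
\]
We write $\gamma=d/N$. A design is a probability vector $\bp=(p_1,\dots,p_N)$, and $\bu=(1/N,\dots,1/N)$ is the uniform design. With mean response $\mu_i$, the weights are $w_i=(d\mu_i/d\eta_i)^2/\{\mu_i(1-\mu_i)\}$, and the information matrix is
\[
M(\bw,\bp)=\sum_{i=1}^N p_iw_i\bx_i\bx_i' .
\]
We use this notation for arbitrary real vectors as well. The efficiency and the relative loss of $\bp$ at $\bw$ are
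\[
e(\bw,\bp)=\left(\frac{\det M(\bw,\bp)}{\max_{\bq}\det M(\bw,\bq)}\right)^{1/d},\qquad R(\bw,\bp)=1-e(\bw,\bp).
\]
Both are unchanged by rescaling $\bw$, so a common range may be taken to be $[1,\theta]$. Following Yang, Mandal and Majumdar (2010), we let the weights vary freely in this range and set
\[
R_{\max}(\bp)=\max_{\bw\in[1,\theta]^N}R(\bw,\bp),\qquad \Ru=R_{\max}(\bu).
\]
A $\bw$ attaining the maximum is \emph{least favourable} for $\bp$. Unless stated otherwise, $1<\theta<\infty$. For $S\subset\{1,\dots,N\}$, let $\bw_S$ equal $\theta$ on $S$ and $1$ elsewhere.

For a set $B$ of $d$ conditions, let $X_B$ be the submatrix of $X$ with these rows. We call $B$ a \emph{basis} if $\det X_B\neq0$. The Cauchy--Binet formula (see Yang, Mandal and Majumdar (2016), Lemma 3.1.1) gives
\begin{equation}\label{e:cb}
\det M(\bw,\bp)=\sum_{|B|=d}(\det X_B)^2\prod_{i\in B}p_iw_i .
\end{equation}
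By the equivalence theorem of Kiefer and Wolfowitz (1960), $\bq$ is $D$-optimal at $\bw$ if and only if $w_i\bx_i'M(\bw,\bq)^{-1}\bx_i\le d$ for all $i$, and equality then holds on the support of $\bq$.

The following lemma is a version, uniform over a box of weights, of the efficiency bound of Atwood (1969). It holds for any matrix $X$ of rank $d$ with nonzero rows.

\begin{lemma}\label{l:cert}
Suppose $0<a_i\le w_i\le b_i$ for all $i$. Let $\bp$ be a design with $M(\ba,\bp)$ nonsingular, and put $\delta_i=\bx_i'M(\ba,\bp)^{-1}\bx_i$. Then
\[
e(\bw,\bp)\ge d\,\min_i\left\{\frac1{b_i\delta_i}+\Big(1-\frac{a_i}{b_i}\Big)p_i\right\}.
\]
\end{lemma}

\section{Robustness for $2^k$ Designs}

\subsection{Least favourable weights}

Theorem 4.1 of Yang, Mandal and Majumdar (2010) shows that in the $2^2$ case the worst weights take only the two extreme values. This persists in general. Moreover, the set of points carrying the larger value is severely restricted.

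\begin{theorem}\label{t:worst}
Let $\bp$ be a design with nonsingular information matrix.
\begin{itemize}
\item[(i)] Some $\bw_S$ is least favourable for $\bp$.
\item[(ii)] If all $p_i>0$ and $\bw_S$ is least favourable for $\bp$, then the matrices $\bx_i\bx_i'$, $i\in S$, are linearly independent.
\end{itemize}
\end{theorem}

For the main-effects model, part (ii) implies that $S$ contains at most $1+k(k+1)/2$ of the $2^k$ points. When the weights may approach zero, the worst loss of every design is explicit. The next result extends Corollary 4.1 of the same paper.

\begin{corollary}\label{c:inf}
For every design $\bp$,
\[
\sup_{\bw>0}R(\bw,\bp)=1-d\min_{B\ \mathrm{basis}}\Big(\prod_{i\in B}p_i\Big)^{1/d}.
\]
This is at least $1-d/N$, with equality only for $\bp=\bu$.
\end{corollary}

\subsection{The most robust design}

\begin{theorem}\label{t:unique}
For every $k$, every model and every $\theta>1$,
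\[
R_{\max}(\bp)>R_{\max}(\bu)\qquad\text{for all designs }\bp\ne\bu .
\]
\end{theorem}

The weak inequality follows from the familiar symmetrization argument (Kiefer (1975), Pukelsheim (1993); see Idais and Schwabe (2020) for maximin efficiency in GLMs). That argument does not give strictness, because many designs may share an information matrix. Theorem~\ref{t:worst}(ii) supplies the missing step.

\section{Robustness of Uniform Design}

If $d=N$, then \eqref{e:cb} shows that $\bu$ is optimal at every $\bw$. We therefore assume $d<N$ in this section.

\subsection{Maximum relative loss of uniform design}

Call a design $\bq$ \emph{orthogonal} if $\sum_iq_i\bx_i\bx_i'=I$.

\begin{theorem}\label{t:bound}
For every model and every $\theta>1$,
\begin{equation}\label{e:main}
\Ru\le\Big(1-\frac dN\Big)\Big(1-\frac1\theta\Big).
\end{equation}
Equality holds if and only if $X$ has $d$ mutually orthogonal rows, that is, some $X_B$ is a Hadamard matrix. If there is an orthogonal design with at most $n$ support points, then $\Ru\ge(1-n/N)(1-1/\theta)$.
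\end{theorem}

\begin{corollary}\label{c:had}
\begin{itemize}
\item[(i)] For the main-effects model, equality holds in \eqref{e:main} if and only if a Hadamard matrix of order $k+1$ exists. As $k\to\infty$ through all integers, uniformly in $\theta$,
\[
1-\Ru=(1+o(1))\{\gamma+(1-\gamma)/\theta\},\qquad \gamma=(k+1)/2^k .
\]
\item[(ii)] For $k=2m+1$ and the model with all effects of order at most $m$, we have $\Ru=\frac12(1-1/\theta)$.
\end{itemize}
\end{corollary}

\subsection{Exact values for other models}

In the $2^2$ case, the loss of $\bu$ is at most $1-\frac34\cdot2^{1/3}$ unless the locally optimal design is saturated (Mandal, Yang and Majumdar (2010), Theorem 4.1.5). This is the case $d=3$, $s=N=4$ of the following inequality.

\begin{lemma}\label{l:support}
Let $\bw\in[1,\theta]^N$, and suppose some $D$-optimal design at $\bw$ has exactly $s$ support points. Then
\[
e(\bw,\bu)^d\ge\gamma^d\,(1+s-d)\Big(1+\frac{N-s}{s\theta}\Big)^d .
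\]
\end{lemma}

To treat saturated and unsaturated optimal designs together, define
\begin{align*}
\Delta(\theta)&=\min_{B\ \mathrm{basis}}\det\Big\{\Big(1-\frac1\theta\Big)I+\frac N\theta(X_B'X_B)^{-1}\Big\},\\
\Gamma(\theta)&=\min_{d<s\le N}(1+s-d)\Big(1+\frac{N-s}{s\theta}\Big)^d\ \ge 2 .
\end{align*}

\begin{theorem}\label{t:large}
For every model and every $\theta>1$,
\[
\gamma^d\min\{\Delta(\theta),\Gamma(\theta)\}\le(1-\Ru)^d\le\gamma^d\Delta(\theta).
\]
Hence
\[
\Ru=1-\frac dN\,\Delta(\theta)^{1/d}
\]
whenever $\Delta(\theta)\le\Gamma(\theta)$. This holds in particular if $\Delta(\theta)\le2$, and the latter is true for all $\theta\ge\frac54d(N-d)$.
\end{theorem}

For the $2^2$ main-effects model $\Delta(\theta)=1+3/\theta$, so the condition $\Delta(\theta)\le2$ gives exactly the known range $\theta\ge3$. The general threshold $\frac54d(N-d)$ is conservative, as the next case shows.

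\begin{corollary}\label{c:four}
For the $2^4$ main-effects model and $\theta\ge4$,
\[
\Ru=1-\frac5{16}\Big\{\Big(1+\frac3\theta\Big)^4\Big(1+\frac7{9\theta}\Big)\Big\}^{1/5}.
\]
\end{corollary}

We now turn to models that omit a single effect, so that $d=N-1$. Let $1<\theta<N-1$. For $1\le m\le N-1$ put $n=N-m$, and let $r$ be the unique positive root of
\begin{equation}\label{e:quad}
P(r)=(m-1)r^2+(n-m\theta)r-\theta(n-1)=0 .
\end{equation}
Define
\[
z=\frac1{mr+n},\qquad y=rz,\qquad H(m)=\frac{1-my^2-nz^2}{(1-y)^m(1-z)^n}.
\]

\begin{theorem}\label{t:corank}
Suppose $d=N-1$.
\begin{itemize}
\item[(i)] If $\theta\ge N-1$, then $\Ru=1-\gamma\{1+(N-1)/\theta\}^{1/d}$.
\item[(ii)] If $1<\theta<N-1$, then $\Ru=1-\gamma\{\min_mH(m)\}^{1/d}$, where $m$ runs over the at most four integers with
\[
\max\Big\{1,\Big\lfloor\frac N{\theta+1}\Big\rfloor-2\Big\}\le m\le\Big\lceil\frac N{\theta+1}\Big\rceil .
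\]
\end{itemize}
\end{theorem}

Here $m$ is the number of points at which the least favourable weight is small. For $N=4$ only $m=1$ and $m=2$ compete, and $H(1)=(\theta+3)(9-\theta)^2/108$. These give the two branches for $1<\theta<3$ in Theorem 5.1 of Yang, Mandal and Majumdar (2010).

\subsection{Some examples}

Table~\ref{tab} evaluates the formulas at $\theta=5$ and $\theta=13$. These correspond to the ranges $[0.05,0.25]$ and $[0.05,0.65]$ used by Yang, Mandal and Majumdar (2010) for the logit link and for the other common links.

\begin{table}[ht]
\caption{Exact maximum loss $\Ru$, rounded to three decimals}\label{tab}
\begin{center}
\begin{tabular}{lcccl}
\hline
Model & $d$ & $\theta=5$ & $\theta=13$ & Obtained from\\
\hline
$2^2$, main effects & 3 & 0.123 & 0.196 & previously known\\
$2^3$, main effects & 4 & 0.400 & 0.462 & Corollary \ref{c:had}\\
$2^3$, effects of order $\le2$ & 7 & 0.017 & 0.069 & Theorem \ref{t:corank}\\
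$2^4$, main effects & 5 & 0.532 & 0.627 & Corollary \ref{c:four}\\
$2^5$, effects of order $\le2$ & 16 & 0.400 & 0.462 & Corollary \ref{c:had}\\
$2^7$, main effects & 8 & 0.750 & 0.865 & Corollary \ref{c:had}\\
\hline
Earlier bound $1-1/\theta$ & & 0.800 & 0.923 & \\
\hline
\end{tabular}
\end{center}
\end{table}

The odor removal study described by Yang, Mandal and Majumdar (2016) had four factors and used a regular half fraction of resolution IV. Under the main-effects model, this fraction and its complement are both orthogonal. Giving weight $\theta$ to the complement shows that the fraction can lose $1-1/\theta$, which is 80\% for $\theta=5$. Spreading the same units evenly over all 16 conditions reduces the maximum loss to about 53\%, and by Theorem~\ref{t:unique} every other allocation does worse.

\section{Robust Designs for Unequal Ranges}

Prior knowledge often gives a separate range $a_i\le w_i\le b_i$ at each point. The symmetry is then lost, but the guarantee \eqref{e:main} can still be met. In this section $X$ is any $N\times d$ matrix of rank $d$ with nonzero rows. Suppose $0<a_i<b_i$, and put $\rho_i=a_i/b_i$ and $\theta=\max_i b_i/a_i$. Consider
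\[
\Psi(\bt)=\log\det M(\ba,\bt)+\sum_{i=1}^N\frac{\rho_i}{1-\rho_i}\log\{1-(1-\rho_i)t_i\}
\]
on the set where $0\le t_i<1/(1-\rho_i)$ and $M(\ba,\bt)$ is nonsingular.

\begin{theorem}\label{t:box}
The function $\Psi$ is strictly concave and has a unique maximizer $\bt$. Let $\tau=\sum_it_i$, and let $s$ be the number of support points of the design $\bp^*=\bt/\tau$. Then, for all $\bw$ with $a_i\le w_i\le b_i$,
\[
R(\bw,\bp^*)\le1-\frac d\tau\le\Big(1-\frac ds\Big)\Big(1-\frac1\theta\Big)\le\Big(1-\frac dN\Big)\Big(1-\frac1\theta\Big).
\]
\end{theorem}

The last bound cannot be lowered in general. By Theorems~\ref{t:unique} and \ref{t:bound}, no design does better when the ranges are equal and $X$ is a factorial model matrix containing a Hadamard matrix of order $d$.

\section{Discussion}

The results identify the most robust design for every $2^k$ model with a common range of weights. They give its exact loss in the cases described in Section 4, and bounds otherwise. We have no closed form covering every model and every $\theta$. By Corollary~\ref{c:had}, such a formula would in particular determine the orders in which Hadamard matrices exist. We also do not claim that the design of Theorem~\ref{t:box} is minimax for unequal ranges.

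The weights were treated as free. If they are restricted to those generated by a given link function and some $\beta$, the upper bounds on the loss remain valid, but the least favourable weights may not be attainable. The proofs of Theorems~\ref{t:worst}, \ref{t:unique}, \ref{t:bound} and \ref{t:large} use only $X'X=NI$ and a group that permutes the rows of $X$ transitively through orthogonal matrices. They therefore apply also to mixed-level factorials with orthonormal contrasts, when each factorial effect is either included in full or omitted. The equality condition in Theorem~\ref{t:bound} is then the existence of $d$ mutually orthogonal rows.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix}

We write $A\preceq C$ when $C-A$ is positive semidefinite.

\subsection*{1. Proof of Lemma~\ref{l:cert}}

Write $M=M(\bw,\bp)$ and $\xi_i=w_i\bx_i'M^{-1}\bx_i$, and let $\bq$ be optimal at $\bw$. The arithmetic--geometric mean inequality, applied to the eigenvalues of $M^{-1}M(\bw,\bq)$, gives
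\begin{equation}\label{e:atwood}
\frac1{e(\bw,\bp)}\le\frac1d\operatorname{tr}\{M^{-1}M(\bw,\bq)\}=\frac1d\sum_iq_i\xi_i .
\end{equation}
Put $K_i=M(\ba,\bp)+p_i(w_i-a_i)\bx_i\bx_i'$. Then $K_i\preceq M$, so the Sherman--Morrison formula yields
\begin{equation}\label{e:sm}
\xi_i\le w_i\bx_i'K_i^{-1}\bx_i=\frac{w_i\delta_i}{1+p_i(w_i-a_i)\delta_i}\le\frac{b_i\delta_i}{1+p_i(b_i-a_i)\delta_i}.
\end{equation}
For the last step, note that $p_ia_i\bx_i\bx_i'\preceq M(\ba,\bp)$ implies $p_ia_i\delta_i\le1$, so the middle fraction is nondecreasing in $w_i$. The right side of \eqref{e:sm} is the reciprocal of the expression in braces in the lemma. Substituting in \eqref{e:atwood} completes the proof. \hfill$\Box$

\subsection*{2. Proofs of Theorem~\ref{t:worst} and Corollary~\ref{c:inf}}

(i) Fix $\bq$. By \eqref{e:cb}, the ratio $\det M(\bw,\bq)/\det M(\bw,\bp)$ is, in each $w_i$ separately, a quotient of affine functions with positive denominator. It is therefore monotone in each $w_i$, and its maximum over $[1,\theta]^N$ is attained at a vertex. Maximizing over $\bq$ proves (i).

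(ii) We first show that every design $\bq$ optimal at $\bw_S$ is positive on $S$. Suppose $q_j=0$ for some $j\in S$. Lowering $w_j$ from $\theta$ to $1$ leaves $M(\bw,\bq)$ unchanged. It strictly lowers $\det M(\bw,\bp)$, because $p_j>0$. Hence $e(\bw_{S\setminus\{j\}},\bp)<e(\bw_S,\bp)$, a contradiction.

Now suppose $\sum_ic_i\bx_i\bx_i'=0$ for some nonzero $\bc$ supported on $S$. Taking traces gives $\sum_ic_i=0$, so some $c_i$ is negative. Let $\bq$ be optimal at $\bw_S$, and take the largest $\lambda$ with $\bq+\lambda\bc\ge0$. Then $\bq+\lambda\bc$ is a design with the same information matrix at $\bw_S$ as $\bq$. It is thus optimal, and it vanishes at a point of $S$. This contradicts the previous paragraph.

For the corollary, let $\pi$ be the minimum of $\prod_{i\in B}p_i$ over bases, attained at $B_0$. Every design $\bq$ has $\prod_{i\in B}q_i\le d^{-d}$. Comparing \eqref{e:cb} term by term gives $e(\bw,\bp)^d\ge d^d\pi$ for all $\bw>0$. Conversely, as $\theta\to\infty$,
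\[
\theta^{-d}\det M(\bw_{B_0},\bp)\to\pi(\det X_{B_0})^2,
\]
whereas the design uniform on $B_0$ has determinant $\theta^dd^{-d}(\det X_{B_0})^2$. This proves the formula.

Finally, switching the levels of any subset of the factors maps bases to bases. The $N$ images of a fixed basis cover each point $d$ times. Hence $\pi^N\le(\prod_ip_i)^d\le N^{-Nd}$, and the last inequality is strict unless $\bp=\bu$. \hfill$\Box$

\subsection*{3. Proof of Theorem~\ref{t:unique}}

Let $G$ be the group of level switches. It acts transitively on the conditions, and $\bx_{gi}=D_g\bx_i$ for an orthogonal (indeed diagonal) matrix $D_g$. For a vector $\bc$, define $\bc^g$ by $(\bc^g)_i=c_{gi}$. The average of $\bc^g$ over $G$ is a constant vector, and
\begin{equation}\label{e:equiv}
M(\bw^g,\bc^g)=D_g'M(\bw,\bc)D_g .
\end{equation}
In particular, $R_{\max}(\bp^g)=R_{\max}(\bp)$.

By Theorem~\ref{t:worst}(i), some $\bw=\bw_S$ is least favourable for $\bu$. We may take $S\neq\emptyset$, since $\bw_\emptyset$ is proportional to $\bw_{\{1,\dots,N\}}$. Suppose $R_{\max}(\bp)\le R_{\max}(\bu)$. Then $e(\bw,\bp^g)\ge e(\bw,\bu)$, that is,
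\[
\det M(\bw,\bp^g)\ge\det M(\bw,\bu)>0\qquad\text{for all }g\in G .
\]
The matrices $M(\bw,\bp^g)$ have average $M(\bw,\bu)$. Since $\log\det$ is strictly concave on positive definite matrices, they must all equal $M(\bw,\bu)$. With $\bc=\bp-\bu$, this says that $M(\bw,\bc^g)=0$ for all $g$.

By \eqref{e:equiv}, it follows that $M(\bw^g,\bc)=0$ for all $g$. Averaging over $G$ gives $M(\one,\bc)=0$, and then $M(\one,\bc^g)=0$ by \eqref{e:equiv} again. Subtracting,
\[
0=M(\bw,\bc^g)-M(\one,\bc^g)=(\theta-1)\sum_{i\in S}c_{gi}\bx_i\bx_i' .
\]
Theorem~\ref{t:worst}(ii) now gives $c_{gi}=0$ for all $i\in S$ and all $g\in G$. As $S$ is nonempty and $G$ is transitive, $\bc=0$. \hfill$\Box$

\subsection*{4. Proofs of Theorem~\ref{t:bound} and Corollary~\ref{c:had}}

Apply Lemma~\ref{l:cert} with $a_i=1$, $b_i=\theta$ and $\bp=\bu$. Here $M(\one,\bu)=I$ and $\delta_i=d$, so
\[
e(\bw,\bu)\ge e_0:=\frac1\theta+\gamma\Big(1-\frac1\theta\Big).
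\]
This is \eqref{e:main}.

Let $\bq$ be orthogonal with support $T$, where $|T|\le n$. Then $M(\bw_T,\bq)=\theta I$, while
\[
\{\det M(\bw_T,\bu)\}^{1/d}\le\frac1d\operatorname{tr}M(\bw_T,\bu)\le1+(\theta-1)\frac nN .
\]
This gives the lower bound on $\Ru$. If $X_B$ has mutually orthogonal rows, the design uniform on $B$ is orthogonal with $n=d$, so equality holds in \eqref{e:main}.

Conversely, suppose $e(\bw,\bu)=e_0$ for some $\bw\in[1,\theta]^N$. Let $\bq$ be optimal at $\bw$, with support $T$, and put $M=M(\bw,\bu)$. By \eqref{e:atwood}, both inequalities in \eqref{e:sm} are equalities for each $i\in T$. The middle fraction there is $w_id/\{1+(w_i-1)\gamma\}$, which is strictly increasing because $\gamma<1$. Hence $w_i=\theta$ on $T$.

Equality also gives $\bx_i'(K_i^{-1}-M^{-1})\bx_i=0$. Since $M^{-1}\preceq K_i^{-1}$, we get $K_i^{-1}\bx_i=M^{-1}\bx_i$, and so $(M-K_i)K_i^{-1}\bx_i=0$. Now $K_i=I+N^{-1}(\theta-1)\bx_i\bx_i'$ has $\bx_i$ as an eigenvector. Therefore
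\[
0=\bx_i'(M-K_i)\bx_i=\frac1N\sum_{j\ne i}(w_j-1)(\bx_j'\bx_i)^2 .
\]
Thus the rows indexed by $T$ are mutually orthogonal. There are at least $d$ of them because $M(\bw,\bq)$ is nonsingular. This proves the theorem.

For Corollary~\ref{c:had}(i), take a Hadamard matrix of order $n\ge k+1$ and change the signs of its rows so that the first column is $\one$. Its first $k+1$ columns define an orthogonal design with at most $n$ support points. The case $n=k+1$, together with the theorem, gives the equality statement. In general we obtain $e_0\le1-\Ru\le e_0\,n/(k+1)$. Hadamard matrices of order $q+1$ exist for all primes $q\equiv3\pmod4$ (Paley (1933)). By the prime number theorem for arithmetic progressions, we may therefore take $n=(1+o(1))(k+1)$.

In (ii) we have $d=N/2$. The product of two distinct effects in the model is an effect of order between $1$ and $2m<k$. Hence the half fraction on which the $k$-factor interaction equals $1$ is orthogonal, and it has $d$ points. \hfill$\Box$

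\subsection*{5. Proof of Lemma~\ref{l:support}}

Let $\bq$ be optimal at $\bw$, with support $T$ of size $s$. Put $h_i=dq_i$ and $M_T=N^{-1}\sum_{i\in T}w_i\bx_i\bx_i'$. By \eqref{e:cb},
\[
\nu(B)=\frac{(\det X_B)^2\prod_{i\in B}q_iw_i}{\det M(\bw,\bq)}
\]
is a probability distribution on the $d$-subsets of $T$. It is the distribution used in volume sampling; see Nikolov, Singh and Tantipongpipat (2018). For $i\in T$, the equivalence theorem gives
\[
\sum_{B\ni i}\nu(B)=q_i\frac{\partial\log\det M(\bw,\bq)}{\partial q_i}=q_iw_i\bx_i'M(\bw,\bq)^{-1}\bx_i=h_i .
\]
In particular $h_i\le1$, so $\prod_{i\in B}h_i^{-1}\ge1+\sum_{i\in B}(h_i^{-1}-1)$. Using \eqref{e:cb} and $\sum_ih_i=d$, we find
\begin{equation}\label{e:inside}
\frac{\det M_T}{\det M(\bw,\bq)}=\gamma^d\sum_B\nu(B)\prod_{i\in B}h_i^{-1}\ge\gamma^d\Big\{1+\sum_{i\in T}(1-h_i)\Big\}=\gamma^d(1+s-d).
\end{equation}

Next let $A=N^{-1}\sum_{i\in T}\bx_i\bx_i'$ and $C=I-A\succeq0$. The eigenvalues $\lambda_j$ of $A$ are positive and have mean $s/N$. Since $M_T\preceq\theta A$ and $M(\bw,\bu)\succeq M_T+C$,
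\[
\frac{\det M(\bw,\bu)}{\det M_T}\ge\det\big(I+C^{1/2}M_T^{-1}C^{1/2}\big)\ge\det\big(I+\theta^{-1}C^{1/2}A^{-1}C^{1/2}\big)=\prod_{j=1}^d\varphi(\lambda_j),
\]
where $\varphi(\lambda)=1+(\lambda^{-1}-1)/\theta$. With $\kappa=1/(\theta-1)$, we have
\begin{equation}\label{e:phi}
(\log\varphi)''(\lambda)=\lambda^{-2}-(\lambda+\kappa)^{-2}>0,\qquad(\log\varphi)'''(\lambda)<0\qquad(\lambda>0).
\end{equation}
By Jensen's inequality the product is at least $\varphi(s/N)^d$. Multiplying by \eqref{e:inside} proves the lemma. \hfill$\Box$

\subsection*{6. Proofs of Theorem~\ref{t:large} and Corollary~\ref{c:four}}

For a basis $B$, let $\Delta_B$ be the determinant in the definition of $\Delta(\theta)$, and let $\bq_B$ be the design uniform on $B$. We have
\[
M(\bw_B,\bu)=I+\frac{\theta-1}NX_B'X_B,\qquad M(\bw_B,\bq_B)=\frac\theta dX_B'X_B .
\]
The ratio of their determinants is $\gamma^d\Delta_B$. Hence $e(\bw_B,\bu)^d\le\gamma^d\Delta_B$, which gives the upper bound.

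For any $\bw\in[1,\theta]^N$, formula \eqref{e:cb} gives
\begin{equation}\label{e:exchange}
\frac{\det M(\bw,\bu)}{\gamma^d\det M(\bw,\bq_B)}=\sum_{|C|=d}\frac{(\det X_C)^2}{(\det X_B)^2}\,\frac{\prod_{i\in C\setminus B}w_i}{\prod_{i\in B\setminus C}w_i}\ge\sum_{|C|=d}\frac{(\det X_C)^2}{(\det X_B)^2}\,\theta^{-|C\setminus B|}.
\end{equation}
Equality holds at $\bw=\bw_B$, so the last sum equals $\Delta_B$. Now take an optimal design at $\bw$. If it has $d$ support points, it is some $\bq_B$ by \eqref{e:cb}, and \eqref{e:exchange} gives $e(\bw,\bu)^d\ge\gamma^d\Delta(\theta)$. Otherwise Lemma~\ref{l:support} gives $e(\bw,\bu)^d\ge\gamma^d\Gamma(\theta)$. This proves the lower bound.

For the threshold, choose $B$ to maximize $|\det X_B|$. If $\theta\ge\frac54d(N-d)$, the last sum in \eqref{e:exchange} shows that
\[
\Delta(\theta)\le\sum_{j\ge0}\binom dj\binom{N-d}j\theta^{-j}\le\sum_{j\ge0}\frac{(4/5)^j}{(j!)^2}<2 .
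\]
This completes the proof of the theorem.

For the corollary, $d=5$ and $N=16$. We first compute $\Delta(\theta)$, by an argument of the kind used for weighing designs by Cheng (1980). Let $\lambda_1\ge\dots\ge\lambda_5>0$ be the eigenvalues of $X_BX_B'$. This matrix has diagonal entries $5$ and odd off-diagonal entries, so $\sum_j\lambda_j=25$ and $\sum_j\lambda_j^2\ge145$. The eigenvalues $(9,4,4,4,4)$ have these two sums exactly. They are attained when $X_B$ is $\one\one'-2I$ with the sign of its first row reversed. With $\psi(\lambda)=\log\varphi(\lambda/16)$ we have $\log\Delta_B=\sum_j\psi(\lambda_j)$. We claim that this is at least $\psi(9)+4\psi(4)$.

If $\lambda_1>9$, convexity gives $\sum_j\psi(\lambda_j)\ge\psi(\lambda_1)+4\psi((25-\lambda_1)/4)$. The right side is increasing in $\lambda_1\geq5$, and the claim follows. If $\lambda_1\le9$, let $Q$ be the quadratic that is tangent to $\psi$ at $4$ and equals $\psi$ at $9$. Its leading coefficient is positive by \eqref{e:phi}. For $0<\lambda\le9$ there is a $\zeta>0$ with
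\[
\psi(\lambda)-Q(\lambda)=\tfrac16\psi'''(\zeta)(\lambda-4)^2(\lambda-9)\ge0 .
\]
Hence $\sum_j\psi(\lambda_j)\ge\sum_jQ(\lambda_j)\ge Q(9)+4Q(4)$, which again proves the claim. Thus, with $\rho=1/\theta$,
\[
\Delta(\theta)=(1+3\rho)^4(1+7\rho/9).
\]

It remains to check $\Delta(\theta)\le\Gamma(\theta)$ for $\rho\le1/4$. For $6\le s\le16$ put $c=(16-s)/s\le5/3$. The logarithmic derivative of $\Delta(\theta)/(1+c\rho)^5$ in $\rho$ is at least $12/(1+3\rho)-25/(3+5\rho)$, which is positive on $[0,1/4]$. So it suffices to take $\theta=4$. There $\Delta(4)<11.21$, while the values of $(s-4)(3/4+4/s)^5$ for $s=6,\dots,16$ are, to two decimals,
\[
11.41,\ 12.09,\ 12.21,\ 12.16,\ 12.07,\ 11.99,\ 11.94,\ 11.91,\ 11.92,\ 11.95,\ 12.00 .
\]
Theorem~\ref{t:large} therefore applies. \hfill$\Box$

\subsection*{7. Proof of Theorem~\ref{t:corank}}

Here $X$ is a Hadamard matrix with one column deleted. By the cofactor formula for the inverse, all its $d\times d$ minors have the same absolute value. Thus \eqref{e:exchange} gives $\Delta(\theta)=1+(N-1)/\theta$, and (i) follows from Theorem~\ref{t:large}.

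Let $1<\theta<N-1$. By Theorem~\ref{t:worst}(i), we need only consider weights with $m$ entries equal to $1$ and $n=N-m$ entries equal to $\theta$. We may assume $1\le m\le N-1$, since $\bu$ is optimal for constant weights.

\medskip\noindent\emph{Step 1: the efficiency for given $m$.}
For real $m\in[1,N-1]$, the polynomial $P$ in \eqref{e:quad} is convex and tends to $+\infty$ as $r\to+\infty$. Also $P(0)\le0$ and $P(\theta)=\theta-\theta^2<0$. So $P$ has a unique positive root $r$. This root exceeds $\theta$ and is simple, hence smooth in $m$. The definitions of $y$ and $z$ give
\begin{equation}\label{e:yz}
my+nz=1,\qquad y(1-y)=\theta z(1-z),\qquad 0<z<y,\qquad\sigma:=1-y-z>0 .
\end{equation}

For integer $m$, let $y_i=y$ where $w_i=1$ and $y_i=z$ where $w_i=\theta$. Then $\sum_iy_i=1$, and $1/w_i$ is proportional to $v_i=y_i(1-y_i)$. By \eqref{e:cb}, $\det M(\bw,\bp)$ is proportional to
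\[
L(\bp)=\sum_iv_i\prod_{j\ne i}p_j .
\]
At the design $q_i=(1-y_i)/d$, we have $v_i/q_i=dy_i$, and so $\partial\log L/\partial q_i=(1-y_i)/q_i=d$ for all $i$. Hence $\bq$ is optimal. This is a case of the solution of Tong, Volkmer and Yang (2014). It follows that
\[
e(\bw,\bu)^d=\frac{L(\bu)}{L(\bq)}=\frac{N^{-d}(1-\sum_iy_i^2)}{d^{-d}\prod_i(1-y_i)}=\gamma^dH(m).
\]

\medskip\noindent\emph{Step 2: the derivative of $H$.}
Treat $m$ as real, with $n=N-m$, and put
\[
F(m,y,z)=m\log(1-y)+n\log(1-z)+\log\Big(\frac{m\theta}{1-y}+\frac n{1-z}\Big)+my+nz-1 .
\]
Along \eqref{e:yz} we have
\[
\frac{m\theta}{1-y}+\frac n{1-z}=\frac1{z(1-z)},\qquad(m\theta+n)z(1-z)=1-my^2-nz^2=\sigma+Nyz .
\]
Consequently, along \eqref{e:yz}, $\log H=\log(m\theta+n)-F$ and $\partial F/\partial y=\partial F/\partial z=0$. Also $(\theta-1)z(1-z)=(y-z)\sigma$. Let
\[
\ell=\frac{y-z}{\log\{(1-z)/(1-y)\}}
\]
be the logarithmic mean of $1-y$ and $1-z$. Then
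\[
(\log H)'=\frac{\theta-1}{m\theta+n}+\log\frac{1-z}{1-y}-2(y-z)=(y-z)\Big(\frac\sigma{\sigma+Nyz}+\frac1\ell-2\Big).
\]
So $H'$ has the sign of $J=\sigma(1-\ell)-(2\ell-1)Nyz$.

The logarithmic mean lies between the geometric and arithmetic means. In particular $\varepsilon:=1-(y+z)/2-\ell\ge0$, and $2\ell-1=\sigma-2\varepsilon$. Using the identity $y+z-2Nyz=(y-z)(my-nz)$, which follows from $my+nz=1$, we obtain two expressions for $J$:
\begin{align}
J&=\tfrac12\sigma(y-z)(my-nz)+\varepsilon(\sigma+2Nyz),\label{e:J1}\\
J&=(\ell-\tfrac12)(y-z)(my-nz)+\varepsilon .\label{e:J2}
\end{align}

\medskip\noindent\emph{Step 3: locating the minimum.}
If $m\ge N/(\theta+1)$, then $mr>m\theta\ge n$. Hence $my>nz$, and $J>0$ by \eqref{e:J1}.

If $m\le N/(\theta+1)-2$, then $n\ge(m+2)\theta$. Put $r_0=n/(m+1)$. Since $m\ge1$, we have $r_0\ge\theta(m+2)/(m+1)\ge\theta(2m+1)/(2m)$, and so
\[
P(r_0)=2mr_0^2-\theta\{(2m+1)r_0-1\}>0 .
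\]
Thus $r<r_0$, that is, $nz>(m+1)y$. It follows that $nz-my>y-z$ and $y<1/(2m+1)\le1/3$. Also $z<1/N\le1/4$. Therefore
\[
\ell\ge\sqrt{(1-y)(1-z)}\ge\frac1{\sqrt2},\qquad
\varepsilon\le\frac{(y-z)^2}{2(\sqrt{1-y}+\sqrt{1-z})^2}\le\frac3{16}(y-z)^2 .
\]
As $1/\sqrt2-1/2>3/16$, formula \eqref{e:J2} gives $J<0$.

Thus $H$ is strictly decreasing for $m\le N/(\theta+1)-2$ and strictly increasing for $m\ge N/(\theta+1)$. Its minimum over the integers therefore lies in the stated range. \hfill$\Box$

\subsection*{8. Proof of Theorem~\ref{t:box}}

The first term of $\Psi$ is concave and the second is strictly concave. The domain is bounded and convex, and $\Psi$ tends to $-\infty$ at every boundary point not in the domain. Hence there is a unique maximizer $\bt$.

Put $\delta_i=\bx_i'M(\ba,\bt)^{-1}\bx_i$. The first-order conditions are $a_i\delta_i\le\rho_i/\{1-(1-\rho_i)t_i\}$, or equivalently
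\begin{equation}\label{e:kkt}
\frac1{b_i\delta_i}+(1-\rho_i)t_i\ge1,\qquad\text{with equality if }t_i>0 .
\end{equation}
Replacing $\bt$ by $\bp^*=\bt/\tau$ divides the left side by $\tau$. Lemma~\ref{l:cert} then gives $e(\bw,\bp^*)\ge d/\tau$.

Let $h_i=t_ia_i\delta_i$. Then $0\le h_i\le1$ and $\sum_ih_i=d$. On the support of $\bt$, the equality in \eqref{e:kkt} gives
\[
t_i=\frac{h_i}{h_i+\rho_i(1-h_i)}\le\frac{h_i}{h_i+(1-h_i)/\theta}.
\]
The right side is concave in $h_i$. Jensen's inequality over the $s$ support points yields
\[
\tau\le\frac d{d/s+(1-d/s)/\theta},
\]
which is equivalent to $1-d/\tau\le(1-d/s)(1-1/\theta)$. The last inequality of the theorem holds because $s\le N$. \hfill$\Box$

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Atwood, C. L. (1969). Optimal and efficient designs of experiments. \emph{Ann. Math. Statist.} 40, 1570--1602.

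Cheng, C.-S. (1980). Optimality of some weighing and $2^n$ fractional factorial designs. \emph{Ann. Statist.} 8, 436--446.

Idais, O. and Schwabe, R. (2020). In- and equivariance for optimal designs in generalized linear models: the gamma model. arXiv:2011.09745.

Kiefer, J. (1975). Construction and optimality of generalized Youden designs. In J. N. Srivastava (ed.), \emph{A Survey of Statistical Design and Linear Models}, North-Holland, 333--353.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canad. J. Math.} 12, 363--366.

Mandal, A., Yang, J. and Majumdar, D. (2010). Optimal designs for two-level factorial experiments with binary response. arXiv:1003.1557.

Nikolov, A., Singh, M. and Tantipongpipat, U. (2018). Proportional volume sampling and approximation algorithms for $A$-optimal design. arXiv:1802.08318.

Paley, R. E. A. C. (1933). On orthogonal matrices. \emph{J. Math. Phys.} 12, 311--320.

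Pukelsheim, F. (1993). \emph{Optimal Design of Experiments}. Wiley, New York.

Tong, L., Volkmer, H. W. and Yang, J. (2014). Analytic solutions for D-optimal factorial designs under generalized linear models. \emph{Electron. J. Statist.} 8, 1322--1344.

Yang, J., Mandal, A. and Majumdar, D. (2010). Robustness of optimal designs for $2^2$ experiments with binary response. arXiv:1005.1982.

Yang, J., Mandal, A. and Majumdar, D. (2012). Optimal designs for two-level factorial experiments with binary response. \emph{Statist. Sinica} 22, 885--907.

Yang, J., Mandal, A. and Majumdar, D. (2016). Optimal designs for $2^k$ factorial experiments with binary response. \emph{Statist. Sinica} 26, 385--411. (Numbering as in arXiv:1109.5320.)

\endgroup
\end{document}
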